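# Can gradient clipping aggravate label noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Menon et al. (2020) showed that, for binary linear classifiers, gradient clipping fails to protect against label noise but preserves classification calibration. We determine how much of this guarantee survives when each example's cross-entropy gradient is clipped in a model with $K\ge3$ classes. At any stationary point with a full-rank Jacobian, a label of probability at least $1/2$ is still predicted. If no label has such a majority, a suitable parameterisation produces *any* strictly positive probability vector. The worst-case tolerance to symmetric noise thus falls from $1-1/K$ to exactly $1/2$.

One linear hidden layer of width $2K-1$ suffices for this failure. For every clipping threshold and every noise rate in $(1/2,1-1/K)$, we construct $K$ linearly independent inputs, of very unequal norms, on which clipped gradient flow from a random initialisation ends with clean error near one, with high probability. Unclipped gradient flow ends with error zero. Finally, no continuous bounded function of the per-example gradient that gives a descent direction somewhere can beat the worst-case rate $1/2$.

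## 1 Introduction: is clipping at least harmless?

Clipping limits the influence of any one example, so one might hope that it protects against mislabelled data. Menon et al. (2020) examined this hope for binary linear models. They related clipping to a "Huberised" loss and proved two things about that loss. It is defeated by label noise when the model class is restricted (their Proposition 4). Yet it is classification calibrated (their Lemma 3), so a sufficiently flexible model still recovers the Bayes classifier.

The first defect is shared by the unclipped loss (Long & Servedio, 2010). Together, the two results suggest that clipping may not help, but does no harm to the decisions of a flexible model. We ask how far this reassurance extends when there are $K\ge3$ classes and the model has hidden layers. Our contributions are as follows.

(a) We characterise the predictions that per-example clipping can produce at full-rank stationary points (Lemmas 1, 2). A *majority* label is always preserved, while a mere *plurality* label has no protection. The classification error is therefore at most twice the Bayes error, and symmetric noise is tolerated up to rate $1/2$. Both constants are sharp (Proposition 3).

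(b) We show that a two-layer linear network learns the harmful geometry from suitable data. Above noise rate $1/2$, a few short, rare inputs can steer its prediction on the remaining mass to any target. This holds for clipped gradient flow and for small-step SGD, uniformly over bounded non-degenerate initialisations (Theorem 4).

(c) We show that the rate $1/2$ cannot be improved by another continuous bounded transformation of the gradient (Theorem 5). Gentler, sublinear rescalings can tolerate no noise at all (Proposition 6). Calibration is restored if the clipping factor ignores the observed label (Proposition 7).

For a concrete case, take ten classes, noise rate $0.6$, and two nearby unit vectors with clean labels 1 and 2. Each input shows its clean label six times as often as any other label. Telling the inputs apart requires large weights for classes 1 and 2, so the gradients of precisely these labels are clipped most. Starting from an identity output layer and a zero first layer, the network ends up ranking both classes below the eight that occur only as noise (Theorem 8).

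## 2 Background and related work

**Models.** Throughout, $K\ge3$ and the input distribution has finite support. At input $x$, the training label has a distribution $\eta=\eta(x)$ with positive entries. A smooth model outputs logits $z_\theta(x)\in\mathbb R^K$ and probabilities $p=\operatorname{softmax}(z_\theta(x))$. Let $\mathcal H\subset\mathbb R^K$ be the vectors with zero sum, and $\Pi$ the orthogonal projection onto $\mathcal H$. Unmarked norms are Euclidean or Frobenius.

With $J=\partial z_\theta(x)/\partial\theta$, the cross-entropy gradient for label $y$ and its length are

$$g_y=J^{\top}(p-e_y),\qquad d_y=\|g_y\|=\|p-e_y\|_M,\qquad M=\Pi JJ^\top\Pi, \tag{1}$$

where $\|r\|_M^2=r^\top Mr$. We call $M$ the *kernel* at $x$, and view it as an operator on $\mathcal H$.

A parameter $\theta$ is *regular* if $\sum_xJ(x)^\top f_x=0$ with all $f_x\in\mathcal H$ forces every $f_x=0$. This says that the predictions at different inputs can be varied independently. It plays the role of the unrestricted function class in the definition of calibration.

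**Gradient clipping.** A *rule* is a map $T$ applied to each example's gradient. We study its mean dynamics

$$\dot\theta=-\mathbb E_{x,y}\,T(g_y). \tag{2}$$

A rule is *radial* if $T(g)=c(\|g\|)g$, where $c\colon[0,\infty)\to(0,1]$ is continuous and non-increasing, and $\psi(d)=d\,c(d)$ is non-decreasing. *Clipping* at level $\tau>0$ is the case $\psi(d)=\min(d,\tau)$. It covers clipped SGD with batch size one, as analysed by Menon et al. (2020). It also gives the mean update of private SGD at any batch size (Abadi et al., 2016).

**Label noise.** Symmetric noise of rate $\rho\in(0,1-1/K)$ keeps the clean label with probability $1-\rho$, and otherwise picks one of the other labels uniformly. The clean label stays the most likely one, with log-odds

$$\lambda=\log\frac{(1-\rho)(K-1)}{\rho}>0$$

against each rival. Without clipping, a regular stationary point has $p=\eta$, so its clean error is zero at every such rate.

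## 3 Gradient clipping and majority labels

We first identify what clipping computes, and then show that a network can be led to compute the wrong answer. All proofs are in Appendix A.

### 3.1 From clipped gradients to a median of the labels

For a radial rule, let $\chi(d)=\int_0^d\psi$, and define

$$\Psi_M(p)=\sum_y\eta_y\,\chi(\|p-e_y\|_M)\qquad\text{on the plane }\sum_yp_y=1.$$

For clipping, $\chi$ is the loss of Huber (1964).

**Lemma 1.** *Pick any radial rule. At a regular stationary point of (2), the prediction at each input is the unique minimiser of $\Psi_M$, and satisfies*

$$p_y\propto\eta_y\,c(d_y). \tag{3}$$

*For a regular* fixed-readout model, *meaning a single input with logits $z=B\theta$, the prediction converges to this minimiser from every initialisation.*

Clipping thus computes a smoothed geometric median of the one-hot labels, with distances supplied by the model. The next result lists every outcome that these distances can produce.

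**Lemma 2.** *Pick any radial rule. A positive probability vector $p$ minimises $\Psi_M$ for some positive definite $M$ if and only if there are $d_1,\dots,d_K>0$ satisfying (3) and*

$$\eta_y\psi(d_y)<\sum_{k\ne y}\eta_k\psi(d_k)\qquad\text{for every }y. \tag{4}$$

*Any such $p$ and $d$ are realised by a regular fixed-readout model.*

Condition (4) says that the forces exerted by the labels can be arranged into a closed polygon.

**Example 3.1.** Take $K=3$ and $\rho=0.6$, so that $\eta=(0.4,0.3,0.3)$. For clipping, $d=\tau\cdot(12,9,1)$ satisfies (4), because $0.4,0.3,0.3$ are the sides of a triangle. The resulting prediction is $(1,1,9)/11$.

### 3.2 Consistency and noise tolerance of clipping

Once every label is clipped, (4) no longer depends on the distances. This gives a dichotomy.

**Proposition 3.** *Consider clipping at any level $\tau>0$.*

*(i) At a regular stationary point of any model, if $\eta_y\ge1/2$, then $p_y\ge\eta_y$ and $y$ is the unique predicted class.*

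*(ii) If $\max_y\eta_y<1/2$, then for every positive probability vector $q$ there is a regular fixed-readout model whose prediction converges to $q$ from every initialisation.*

*Consequently, regular stationary points have error at most twice the Bayes error of the training distribution. Under symmetric noise of rate $\rho\le1/2$ on deterministic labels, they have zero clean error. Neither the factor $2$ nor the rate $1/2$ can be improved.*

With two classes, some label always has probability at least $1/2$. Case (ii) therefore cannot be seen in a binary analysis.

### 3.3 One hidden layer suffices

The readout in Proposition 3 is chosen adversarially. One might hope that a network which learns all its weights avoids such kernels. Consider the two-layer linear network

$$z_\theta(x)=WHx,\qquad\theta=(W,H),\quad W\in\mathbb R^{K\times m}.$$

For $m\ge K-1$ it expresses exactly the predictions of a linear softmax model. Define its *imbalance* $\Delta=W^\top\Pi W-HH^\top$, and for $\Gamma\ge1$ let

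$$\mathcal I_\Gamma=\{\theta:\ \|\theta\|\le\Gamma,\ \lambda_{K-1}(\Delta)\ge1/\Gamma\},$$

where $\lambda_{K-1}$ is the $(K-1)$th largest eigenvalue.

For inputs in $\mathbb R^K$ and $m\ge2K-1$, almost every $\theta$ lies in some $\mathcal I_\Gamma$. Indeed, $\Pi W$ generically has rank $K-1$ on $\ker H^\top$. Any random initialisation with a density therefore lies in $\mathcal I_\Gamma$ with probability tending to one as $\Gamma$ grows.

**Theorem 4.** *Pick any $\tau>0$, $\rho\in(1/2,1-1/K)$, width $m\ge K-1$, $\Gamma\ge1$, $\varepsilon\in(0,1)$, and positive probability vector $q$. There is a distribution on linearly independent inputs $x_1,\dots,x_K\in\mathbb R^K$, where $x_j$ has clean label $j$ and $x_K$ has mass at least $1-\varepsilon$, such that the following hold under symmetric noise of rate $\rho$, from every initialisation in $\mathcal I_\Gamma$.*

*(i) Under unclipped gradient flow, $p(x_j)\to\eta(x_j)$ for all $j$, so the clean error is eventually zero.*

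*(ii) Under clipped gradient flow, $\|p(x_K)-q\|\le\varepsilon$ at all sufficiently large times.*

*(iii) There is $\sigma>0$ such that the conclusion of (ii) holds with probability at least $1-\varepsilon$ for clipped SGD, run on independent single examples with deterministic steps $\alpha_t>0$ satisfying $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2\le\sigma^2$.*

For $q$ close to $e_1$ and small $\varepsilon$, the clean error is at least $1-\varepsilon$. Unlike in the Long–Servedio example, the model can represent the noisy label distribution exactly, and unclipped training finds it.

In the construction, $x_1,\dots,x_{K-1}$ are too short to be clipped. Fitting them forces the output layer to grow into a prescribed shape. That shape then serves as the kernel for the long input $x_K$.

## 4 Beyond norm clipping

### 4.1 A limit for bounded rules

Could coordinate-wise, layer-wise or spectral clipping do better? The next result covers all of them, and assumes no symmetry or monotonicity.

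**Theorem 5.** *Pick any $\rho\in(1/2,1-1/K)$ and $n\ge K-1$. Let $T\colon\mathbb R^n\to\mathbb R^n$ be continuous, with $\langle T(g),g\rangle>0$ for at least one $g$. Suppose that, as $\|g\|\to\infty$,*

$$\|T(g)\|=o(\|g\|^a),\qquad a=\frac{\log(\rho/(1-\rho))}{\log(K-1)}\in(0,1).$$

*Then there is a regular fixed-readout model with $n$ parameters in which, under symmetric noise of rate $\rho$, every solution of (2) from $\theta=0$ gives the clean label probability below $1/K$ at all times $t>0$.*

Every bounded $T$ meets the growth condition. By Lemma 1 and Proposition 3, clipping succeeds on all regular fixed-readout models when $\rho\le1/2$. It is therefore optimal on these models among the bounded rules of Theorem 5.

One might instead compromise between clipping and no clipping, for example with $T(g)=g/\sqrt{1+\|g\|}$. In the worst case this is inferior to both.

**Proposition 6.** *Pick any radial rule with $c(d)\to0$ and $\psi(d)\to\infty$ as $d\to\infty$. For every $\eta$, class $j$ and $\varepsilon>0$, there is a regular fixed-readout model whose limiting prediction has $p_j\ge1-\varepsilon$. In particular, the rule fails at every positive noise rate.*

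### 4.2 Restoring calibration

There are two simple ways around Theorem 5. Both use information beyond the single vector $g_y$. The first is the multiclass form of the L-gradient clipping of Menon et al. (2020), which clips at the logits and uses $J^\top\mathtt{clip}_\tau(p-e_y)$. The second is *label-blind clipping*, which uses

$$\min\Big(1,\frac{\tau}{\max_k\|g_k\|}\Big)\,g_y.$$

The latter keeps every update below $\tau$ in norm, at the cost of evaluating all $K$ gradient norms.

**Proposition 7.** *At a regular stationary point, $\eta_i>\eta_j$ implies $p_i>p_j$ under L-gradient or label-blind clipping in any model. The same holds under ordinary clipping in the one-layer model $z=Wx$.*

### 4.3 Relation to existing work

Clipping is known to bias stochastic optimisation. Chen et al. (2020) and Koloskova et al. (2023) show that its fixed points need not be stationary for the original loss. Song et al. (2021) show that it can incur constant excess loss, and that for $K\ge3$ the clipped softmax gradient is not a gradient field. Bu et al. (2023) use the tangent kernel to study its effect on convergence and confidence. Bias of this kind does not by itself imply a wrong decision: the one-layer model is biased, yet preserves the order of the classes by Proposition 7. Our results identify when the bias can change the decision of a model that is free to fit the data.

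Several ingredients are borrowed. Schaipp et al. (2024) connect clipping to the geometric median of gradients. Proposition 3(i) is a Huberised form of the majority theorem for that median (Witzgall, 1964), and the constant $1/2$ echoes its breakdown point (Lopuhaä & Rousseeuw, 1991). A majority condition also governs the consistency of the Crammer–Singer hinge loss (Zhang, 2004; Liu, 2007). Here the loss is consistent, and it is the optimiser that introduces the condition.

Our proofs use conservation of the imbalance (Arora et al., 2018; Du et al., 2018) and the resulting lower bound on the kernel (Min et al., 2021). They also use the hyperbolic coordinates of Saxe et al. (2014), and the relative entropy argument for replicator dynamics (Hofbauer & Sigmund, 1998).

### 4.4 Discussion and implications

| Update | Bounded? | Symmetric noise tolerated | Reference |
|---|---|---|---|
| Unclipped | No | All $\rho<1-1/K$ | Lemma 1 |
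| Clipped | Yes | Exactly $\rho\le1/2$ | Proposition 3 |
| Any bounded rule of Theorem 5 | Yes | No $\rho>1/2$ | Theorem 5 |
| Unbounded sublinear radial rule | No | No $\rho>0$ | Proposition 6 |
| L-gradient clipping | No | All $\rho<1-1/K$ | Proposition 7 |
| Label-blind clipping | Yes | All $\rho<1-1/K$ | Proposition 7 |

*Table 1: Worst-case tolerance over models with $K\ge3$ classes. Guarantees refer to regular stationary points. Failures are exhibited by the training dynamics.*

Table 1 shows that L-gradient clipping stops being a faithful proxy for clipping once the kernel is anisotropic. Three qualifications apply.

First, outside fixed-readout models, our positive results describe stationary points and do not assert convergence to them. Second, we clip each example separately with a fixed rule. Clipping a minibatch average, as in the experiments of Menon et al. (2020), is not covered, and neither are adaptive thresholds. Third, the counterexamples are worst-case constructions. In particular, Theorem 4 uses inputs of very different lengths. We now show that this last feature is not essential to the failure.

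## 5 A two-point illustration

Give mass $1/2$ to each of the unit vectors

$$x_\pm=\big(\sqrt{1-\gamma^2},\ \pm\gamma\big),$$

with clean labels 1 and 2 respectively. Train the two-layer linear network of width $K$ from $W=I$ and $H=0$.

**Theorem 8.** *Pick any $K\ge5$, $\tau>0$, $\varepsilon\in(0,1)$, and symmetric noise rate with*

$$\frac{K-1}{2(K-2)}<\rho<1-\frac1K.$$

*For all sufficiently small $\gamma>0$, clipped gradient flow satisfies*

$$\max(p_1,p_2)\le\varepsilon\min_{k\ge3}p_k$$

*on both inputs at all sufficiently large times. Its clean error is then one, whereas that of unclipped gradient flow is eventually zero.*

The condition on $\rho$ says that the $K-2$ classes that occur only as noise hold a majority between them. It is met by $\rho=0.6$ for both $K=10$ and $K=100$. This theorem concerns the stated initialisation only.

## 6 Conclusion and future work

With three or more classes, per-example clipping preserves majority labels at regular stationary points, but can overturn any plurality short of a majority. A single linear hidden layer is enough to expose the difference. It would be useful to know how the tolerable noise rate depends on the condition number of the kernel, and whether the kernels of trained nonlinear networks are anisotropic enough for the effect to matter.

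## A Proofs of results

### A.1 Stationary predictions

*Proof of Lemma 1.* Let $f=\sum_y\eta_yc(d_y)(p-e_y)\in\mathcal H$. Stationarity says $\mathbb E_x[J^\top f]=0$. Regularity then gives $f=0$ at each input, which is (3). It also makes $M$ positive definite on $\mathcal H$.

Differentiation gives $\nabla\Psi_M=Mf$. The distance to $e_y$ is strictly convex along any line that misses $e_y$, and no line contains all $K\ge3$ vertices. Since $\chi$ is convex and strictly increasing, $\Psi_M$ is strictly convex and coercive. Its minimiser $p^*$ is the unique zero of $f$, and has positive entries by (3).

In a fixed-readout model, $M$ is constant and $\Pi\dot z=-Mf$. By convexity,

$$\frac{d}{dt}\mathrm{KL}(p^*\|p)=\langle p-p^*,\dot z\rangle=-\langle p-p^*,\nabla\Psi_M(p)\rangle\le\Psi_M(p^*)-\Psi_M(p).$$

The right side is negative and bounded away from zero whenever the relative entropy is bounded away from zero. Hence $p\to p^*$. ∎

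*Proof of Lemma 2.* At a minimiser, the vectors $\eta_yc(d_y)(p-e_y)$ sum to zero and have $M$-lengths $\ell_y=\eta_y\psi(d_y)$. Any $K-1\ge2$ of them are linearly independent, since $p$ is positive. The strict triangle inequality gives (4).

Conversely, suppose each of the positive numbers $\ell_y$ is less than the sum of the others. We claim that there are vectors $w_y$ of lengths $\ell_y$ that sum to zero and span $\mathbb R^{K-1}$. For $K=3$, take the sides of a triangle. For $K>3$, replace the two smallest lengths by a single length $\ell$ slightly below their sum. The strict inequalities persist, so induction gives a polygon spanning $\mathbb R^{K-2}$. Now replace its side of length $\ell$ by the two removed sides, forming a non-degenerate triangle that extends into a new dimension. This proves the claim.

Let $B$ have rows $v_y=w_y/(\eta_yc(d_y))$. Then $\|v_y\|=d_y$, and by (3) the null space of $B^\top$ is spanned by $p$. This line meets $\mathcal H$ only at zero, so the model is regular. At the prediction $p$ we have $g_y=-v_y$, whence $\sum_y\eta_yT(g_y)=-\sum_yw_y=0$. Lemma 1 completes the proof. ∎

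*Proof of Proposition 3.* (i) If $d_y\ge\tau$, then (4) gives $\eta_y\tau<(1-\eta_y)\tau$. So $\eta_y\ge1/2$ forces $c(d_y)=1$, and (3) gives $p_y\ge\eta_y$. At least two other classes have positive probability, so each has probability below $1/2$.

(ii) Take $d_y=t\eta_y/q_y$, with $t$ so large that every $d_y>\tau$. Then (3) holds with $p=q$, and (4) reduces to $\max_y\eta_y<1/2$. Apply Lemmas 1 and 2.

At an input covered by (i), the decision is Bayes optimal. At any other input, the Bayes error exceeds $1/2$. This gives the factor $2$. For sharpness, take $\eta_1=\eta_2=1/2-\delta$ with $\delta\to0$, and use (ii) to predict class 3. The claims about symmetric noise follow from $\max_y\eta_y=1-\rho$. ∎

### A.2 Two-layer networks

Replacing $W$ by $\Pi W$ changes neither predictions nor gradients, so we regard $W$ as a map into $\mathcal H$. Write $Z=WH$ and $P=WW^\top$. With $r=p-e_y$,

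$$\|g_y\|^2=\|x\|^2\,r^\top Pr+\|Hx\|^2\|r\|^2. \tag{5}$$

The flow is

$$\dot W=-GH^\top,\qquad\dot H=-W^\top G,\qquad G=\mathbb E[c(d_y)\,r\,x^\top], \tag{6}$$

and differentiation shows that it conserves $\Delta$. A trajectory from $\mathcal I_\Gamma$ therefore stays in

$$\mathcal S=\{\theta:\ \|\Delta\|_{\rm op}\le\Gamma^2,\ \lambda_{K-1}(\Delta)\ge1/\Gamma\}.$$

On $\mathcal S$ we have

$$P\succeq I/\Gamma,\qquad P^2=ZZ^\top+W\Delta W^\top,\qquad\|P\|_{\rm op}\le\|Z\|_{\rm op}+\Gamma^2,\qquad\|Hx\|^2\le\|Zx\|+\Gamma^2, \tag{7}$$

the last for unit vectors $x$. The first claim follows from $W^\top W\succeq\Delta$. The second is an identity, and implies the third. For the fourth, put $h=Hx$ and note that $\|h\|^4\le\|H^\top h\|^2=\|Zx\|^2-h^\top\Delta h$.

**Unclipped flow.** Suppose the inputs form a basis. Then $\mathcal R(Z)=\mathbb E_x\mathrm{KL}(\eta\|p)$ is convex and coercive, and vanishes at its unique critical point. Without clipping, $G=\nabla\mathcal R$, so

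$$\dot{\mathcal R}\le-\langle G,PG\rangle\le-\|\nabla\mathcal R\|^2/\Gamma.$$

The parameters stay bounded by (7), and $\mathcal R\to0$. This proves the unclipped claims of Theorems 4 and 8.

*Proof of Theorem 4(ii).* The clipped field is locally Lipschitz and has norm at most $\tau$, so its flow is unique and exists for all time. We will choose four parameters $L,\nu,\delta,R$, in that order.

**Step 1: the data.** Let $\eta^{(j)}$ be the noisy label distribution of class $j$. Put $\eta=\eta^{(K)}$ and

$$\Phi_M(p)=\sum_y\eta_y\|p-e_y\|_M.$$

The proof of Proposition 3(ii) gives a kernel $M_0$ for which $q$ is stationary with every label clipped. This says $\nabla\Phi_{M_0}(q)=0$. By the strict convexity argument of Lemma 1, $q$ is the unique minimiser of $\Phi_{M_0}$.

Choose $Y_*\colon\mathbb R^{K-1}\to\mathcal H$ with $Y_*Y_*^\top=M_0^2$. The vectors $a_j=\lambda Y_*^{-1}\Pi e_j$, for $j<K$, form a basis. Set

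$$x_j=(a_j/L,\,0)\ \text{ with mass }\frac{\nu}{K-1}\quad(j<K),\qquad x_K=Re_K\ \text{ with mass }1-\nu.$$

Split off the last columns as $Z=[Z_1,\zeta]$, $H=[H_1,h]$ and $G=[G_1,u]$. Define

$$Y=Z_1/L,\qquad A=P+\|h\|^2I,\qquad F(Y)=\frac1{K-1}\sum_{j<K}\mathrm{KL}\big(\eta^{(j)}\,\|\,\operatorname{softmax}(Ya_j)\big).$$

The function $F$ is convex and coercive. Its only critical point is $Y_*$, where it vanishes. By (5), the kernel at $x_K$ is $R^2A$. From now on, $p=\operatorname{softmax}(R\zeta)$.

Choose $D_0>0$ so that $\mathrm{KL}(q\|p)\le D_0$ implies $\|p-q\|\le\varepsilon$. There is $\omega>0$ such that $\Phi_{M_0}(p)-\Phi_{M_0}(q)\ge2\omega$ whenever $\mathrm{KL}(q\|p)\ge D_0$.

On $\mathcal S$, if $F(Y)\le1$ and $\|\zeta\|\le1$, then (7) gives $(P/L)^2=YY^\top+O(1/L)$ and $\|h\|^2=O(1)$. So $A/L\to M_0$ as $F(Y)\to0$ and $L\to\infty$. We may therefore fix $f_0\in(0,1)$ such that, for all large $L$,

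$$F(Y)\le f_0,\ \ \|\zeta\|\le1,\ \ \mathrm{KL}(q\|p)\ge D_0\quad\Longrightarrow\quad\Phi_A(p)-\Phi_A(q)\ge\omega\sqrt L. \tag{8}$$

**Step 2: a compact region.** Let $\Gamma_1=2(\Gamma+1)^2$ and

$$\Omega=\{\theta\in\mathcal S:\ F(Y)\le F(0)+3,\ \|\zeta\|\le\Gamma_1\}.$$

On $\Omega$ we have $\|Z\|=O(L)$. By (5) and (7), $\Omega$ is compact, and the gradients at $x_1,\dots,x_{K-1}$ have squared norm $O(1/L)$ there. Fix $L$ so large that these gradients are never clipped on $\Omega$, that (8) holds, and that $\|Z\|_{\rm op}\le\Gamma_1$ implies $F(Y)\le F(0)+1$.

Below, $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on $\Omega$, but not on $\nu\le\min(\varepsilon,1/2)$, $\delta$ or $R\ge3$. Since $\|\dot\theta\|\le\tau$, any fixed smooth function of $\theta$ has time derivative at most $C$ in norm on $\Omega$.

On $\Omega$, with $r_y=p-e_y$,

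$$G_1=\frac\nu L\nabla F(Y),\qquad u=(1-\nu)\sum_y\eta_ym_yr_y,\qquad m_y=\min\Big(R,\frac\tau{\|r_y\|_A}\Big).$$

Put $b=G_1H_1^\top h$, so that $\|b\|\le C\nu$. From (6),

$$\dot Z_1=-PG_1-G_1H_1^\top H_1-uh^\top H_1,\qquad\dot\zeta=-Au-b,\qquad\tfrac{d}{dt}\|h\|^2=-2\langle\zeta,u\rangle. \tag{9}$$

**Step 3: $\zeta$ becomes small and stays small.** We first show that on $\Omega$,

$$\langle\zeta,u\rangle\ge\kappa\|\zeta\|-C\,\frac{\log R}{R}. \tag{10}$$

Expand $m_y\langle\zeta,r_y\rangle=\sum_km_yp_k(\zeta_k-\zeta_y)$. Consider a negative term, with gap $v=\zeta_y-\zeta_k>0$. We have $p_k\le e^{-Rv}$ and $\|r_y\|_A\ge p_k/\sqrt\Gamma$. So the term has magnitude at most $v\min(Re^{-Rv},\tau\sqrt\Gamma)$. Splitting at $v=(\log R)/R$ bounds this by $C(\log R)/R$.

Now take the term in which $\zeta_y$ is smallest and $\zeta_k$ is largest. It has $m_y\ge\kappa$, $p_k\ge1/K$ and $\zeta_k-\zeta_y\ge\|\zeta\|/\sqrt K$. This proves (10).

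Let $s=\|\zeta\|_{A^{-1}}$, which is comparable to $\|\zeta\|$ on $\Omega$. By (9),

$$s\dot s=-\langle\zeta,u\rangle-\zeta^\top A^{-1}b+\tfrac12\zeta^\top\big(\tfrac{d}{dt}A^{-1}\big)\zeta\le-\langle\zeta,u\rangle+C\nu s+Cs^2.$$

Hence there are constants $\kappa_1,C_1>0$ such that, for small $\nu$, any $\delta>0$ and all sufficiently large $R$,

$$s\ge\delta\quad\Longrightarrow\quad\dot s\le-\kappa_1+C_1s\quad\text{and}\quad\tfrac{d}{dt}\|h\|^2\le-\kappa_1s. \tag{11}$$

While the trajectory is in $\Omega$ with $s\ge\delta$, the non-negative quantity $E=s+(C_1/\kappa_1)\|h\|^2$ has $\dot E\le-\kappa_1$. This initial phase thus lasts less than $t_*=2\max_\Omega E/\kappa_1$.

During this phase $\|h\|$ decreases, and $H_1$ moves by at most $C\nu t_*$, which is below $1$ for small $\nu$. So $\|H\|\le\Gamma+1$ and $\|W\|_{\rm op}^2\le\|H\|^2+\Gamma^2$. It follows that $\|Z\|_{\rm op}<\Gamma_1$ and $F(Y)\le F(0)+1$. The trajectory therefore reaches $s\le\delta$ without leaving $\Omega$. If $\delta<\kappa_1/C_1$, then (11) keeps $s\le\delta$ for as long as it remains in $\Omega$.

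**Step 4: the short inputs are fitted.** The force $u$ need not be small, and could disturb the descent of $F$. We remove it using $u=-A^{-1}(\dot\zeta+b)$. By (9),

$$\nu\dot F=\langle G_1,\dot Z_1\rangle=-\langle G_1,PG_1\rangle-\|G_1H_1^\top\|^2+b^\top A^{-1}b+b^\top A^{-1}\dot\zeta.$$

Since $A\succeq\|h\|^2I$, we have $b^\top A^{-1}b\le\|G_1H_1^\top\|^2$. The vector

$$\beta=A^{-1}b/\nu=A^{-1}\nabla F(Y)H_1^\top h/L$$

is a smooth function of $\theta$ that does not depend on $\nu$ or $R$. After the initial phase, the corrected risk $\tilde F=F-\langle\beta,\zeta\rangle$ therefore satisfies

$$|\tilde F-F|\le C\delta,\qquad\tfrac{d}{dt}\tilde F\le-\frac{\nu}{\Gamma L^2}\|\nabla F\|^2-\langle\dot\beta,\zeta\rangle\le-\kappa\nu\|\nabla F\|^2+C\delta. \tag{12}$$

On $\Omega\cap\{F\ge f_0/4\}$, the norm of $\nabla F$ is bounded away from zero. Choose $\delta$ small enough, given $\nu$, that $\|\zeta\|\le1$, that $|\tilde F-F|\le f_0/4$, and that $\frac{d}{dt}\tilde F\le-\kappa\nu$ whenever $\tilde F\ge f_0/2$. Then $F$ never exceeds $F(0)+2$, so the trajectory never leaves $\Omega$. Moreover, $F\le f_0$ at all large times.

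**Step 5: the long input is steered.** We have $Au=(1-\nu)\nabla\Psi(p)$, where $\Psi(p)=\sum_y\eta_y\chi_R(\|p-e_y\|_A)$ and $\chi_R(d)=\int_0^d\min(Rv,\tau)\,dv$. This function is convex, and $0\le\tau\Phi_A-\Psi\le\tau^2/(2R)$. At large times, whenever $\mathrm{KL}(q\|p)\ge D_0$, convexity and (8) give

$$\frac{d}{dt}\mathrm{KL}(q\|p)=-R\langle p-q,Au+b\rangle\le-R\Big[(1-\nu)\Big(\tau\omega\sqrt L-\frac{\tau^2}{2R}\Big)-C\nu\Big]. \tag{13}$$

The bracket is positive for small $\nu$ and large $R$. So the relative entropy falls to $D_0$ in finite time, and stays at or below it. ∎

*Proof of Theorem 4(iii).* Build the data with $2\Gamma$ and $\varepsilon/2$ in place of $\Gamma$ and $\varepsilon$. This preserves (i) and (ii). Implied constants may now depend on everything except $\sigma$.

Let $\xi_t$ be the sum, over steps $i<t$, of $\alpha_i$ times the difference between the clipped stochastic gradient and its conditional mean. This is a martingale with $\mathbb E\|\xi_t\|^2\le\tau^2\sigma^2$. By Doob's inequality, $\sup_t\|\xi_t\|\le\tau\sigma/\sqrt\varepsilon$ with probability at least $1-\varepsilon$.

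On this event, interpolate the points $\theta_t+\xi_t$ linearly at the times $\sum_{i<t}\alpha_i$. The resulting curve has speed at most $\tau$, and stays within $O(\sigma)$ of the current iterate. While in $\Omega$, it solves (2) up to an additive error $O(\sigma)$.

The first-order change of $\Delta$ in an SGD step vanishes, so step $t$ changes $\Delta$ by at most $\alpha_t^2\tau^2$ in operator norm. The curve's imbalance thus stays within $O(\sigma)$ of its initial value, and the constraints defining $\mathcal S$ for $2\Gamma$ remain strict.

Each derivative bound in Steps 3–5 acquires an error $O(\sigma)$, and each was used with strict slack. Those steps therefore apply to the curve once $\sigma$ is small. A further reduction of $\sigma$ makes the predictions of the curve and the iterates differ by at most $\varepsilon/2$. ∎

### A.3 Other rules

*Proof of Theorem 5.* For $g\ne0$, put $S(g)=\langle T(g),g\rangle/\|g\|$. We claim that some $g\neq0$ satisfies

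$$(1-\rho)\,S(-(K-1)g)<\rho\,S(g). \tag{14}$$

Otherwise, take $g^{(0)}$ with $S(g^{(0)})>0$ and let $g^{(j)}=(1-K)^jg^{(0)}$. By induction,

$$S(g^{(j)})\ge\Big(\frac{\rho}{1-\rho}\Big)^jS(g^{(0)})=\Big(\frac{\|g^{(j)}\|}{\|g^{(0)}\|}\Big)^aS(g^{(0)}),$$

which contradicts the growth assumption.

Fix $g$ satisfying (14), and let the clean label be 1. Give $B$ the rows $v_1=Kg$, $v_2=0$ and $v_y=\delta w_y$ for $y\ge3$, where $g,w_3,\dots,w_K$ are linearly independent. The rows are affinely independent, so the model is regular for every $\delta>0$.

Whenever $p_1=1/K$, we have $g_1=-(K-1)g+O(\delta)$ and $g_y=g+O(\delta)$ for $y\ne1$. As $\delta\to0$, uniformly in the other coordinates of $p$,

$$\frac{d}{dt}\log\frac{p_1}{1-p_1}=\Big\langle v_1-\sum_{k\ge2}\frac{p_kv_k}{1-p_1},\ \dot\theta\Big\rangle\longrightarrow K\|g\|\big[(1-\rho)S(-(K-1)g)-\rho S(g)\big]<0.$$

For small $\delta$, then, $p_1$ is strictly decreasing whenever it equals $1/K$. It starts at $1/K$, and so is below $1/K$ at all later times. ∎

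*Proof of Proposition 6.* Set $d_j=1$. For $y\ne j$, choose $d_y$ with $\eta_y\psi(d_y)=\ell$, for a large common value $\ell$. At least two of the lengths in (4) equal $\ell$, and the remaining one is positive and smaller, so (4) holds. As $\ell\to\infty$, we have $c(d_y)\to0$ for all $y\ne j$, so the vector $p$ in (3) tends to $e_j$. Apply Lemmas 1 and 2. ∎

*Proof of Proposition 7.* Label-blind clipping gives all labels the same weight, so regularity yields $p=\eta$. In the other two cases, the proof of Lemma 1 shows that $p$ minimises $\Psi_M$ with $M$ a multiple of the identity.

Let $\eta_i>\eta_j$. If $p_i=p_j$, then $d_i=d_j$, which contradicts (3). If $p_i<p_j$, then $d_i>d_j$. Swapping $p_i$ and $p_j$ exchanges these two distances and fixes the others. It thus lowers $\Psi_M$ by $(\eta_i-\eta_j)(\chi(d_i)-\chi(d_j))>0$, again a contradiction. ∎

### A.4 The two-point example

*Proof of Theorem 8.* The unclipped claim was proved in §A.2. Put $n=K-2$, $\bar\gamma=\sqrt{1-\gamma^2}$ and $\Lambda=\log(1/\gamma)$. Asymptotic notation refers to $\gamma\to0$. Quantities indexed by labels refer to $x_+$. The assumption on $\rho$ reads $n\eta_3>\eta_1+\eta_2$.

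**Step 1: reduction to two variables.** Define orthonormal vectors in $\mathcal H$ by

$$u_1=\frac{(-n,-n,2,\dots,2)}{\sqrt{2nK}},\qquad u_2=\frac{e_1-e_2}{\sqrt2}.$$

Consider parameters of the form

$$H=\sum_{i=1}^2\sinh(s_i)\,u_ie_i^\top,\qquad W=\Pi+\sum_{i=1}^2(\cosh s_i-1)\,u_iu_i^\top.$$

The initialisation is $s_1=s_2=0$. Let $\omega_y=\eta_yc(d_y)$ and $f=\sum_y\omega_y(p-e_y)$. By symmetry among classes $3,\dots,K$, the vector $f$ lies in the span of $u_1$ and $u_2$. Its counterpart at $x_-$ is obtained by swapping classes 1 and 2. So

$$G=\bar\gamma\langle f,u_1\rangle u_1e_1^\top+\gamma\langle f,u_2\rangle u_2e_2^\top.$$

By (6), the form of the parameters is preserved, with $\dot s_1=-\bar\gamma\langle f,u_1\rangle$ and $\dot s_2=-\gamma\langle f,u_2\rangle$.

Up to an additive constant, the logits at $x_+$ are $(b,-b,a,\dots,a)$, where

$$a=\frac{\bar\gamma}{2}\sqrt{\frac K{2n}}\sinh2s_1,\qquad b=\frac{\gamma}{2\sqrt2}\sinh2s_2.$$

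With $\varphi=f_1+f_2$, these variables obey

$$\dot a=k_1(a)\,\varphi,\qquad\dot b=-k_2(b)\,(f_1-f_2),$$

where $k_1=\bar\gamma^2\frac K{2n}\cosh2s_1\ge\frac14$ and $k_2=\frac\gamma2\sqrt{\gamma^2+8b^2}$.

Let $\mu=p_1-p_2=(p_1+p_2)\tanh b$. The residuals $p-e_1$ and $p-e_2$ lie in the span of $u_1$ and $u_2$. They have equal $u_1$-components, and $u_2$-components $(\mu\mp1)/\sqrt2$. For $b\ge0$, (5) thus gives $d_1\le d_2$, and so $\omega_1\ge e^\lambda\omega_2$. In particular, $\dot b>0$ when $b=0$, so $b>0$ at all positive times.

Now define

$$I(a,b)=\int_1^b\frac{dv}{k_2(v)\tanh v}+\int_0^a\frac{dv}{k_1(v)}.$$

The identity $f_1-f_2=(\varphi+\omega_1+\omega_2)\tanh b-\omega_1+\omega_2$ gives

$$\dot I=\frac{\omega_1e^{-b}-\omega_2e^{b}}{\sinh b}. \tag{15}$$

**Step 2: confinement.** Consider the box $|a|\le4\Lambda$, $0\le b\le2\Lambda$. Put $S=\sinh(s_2)/\sqrt2$, so that $S^2=b/(\sqrt2\gamma)+O(1)$. In the box, (5) gives

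$$d_1^2=S^2(1-\mu)^2+O(\Lambda),\qquad d_2^2=S^2(1+\mu)^2+O(\Lambda),\qquad d_3^2=S^2\mu^2+O(\Lambda), \tag{16}$$

with non-negative remainders. For small $\gamma$, it follows that every $\omega_y\ge\gamma$. Also $\sum_y\omega_y\le1$ and $k_2\le3\gamma\Lambda$.

The second integral in $I$ is at most $16\Lambda$ in magnitude. Hence any two points of the box with $b'\ge b+\min(1,\lambda/12)$ and $b>0$ satisfy

$$I(a',b')-I(a,b)\ge\frac{b'-b}{3\gamma\Lambda}-32\Lambda>0. \tag{17}$$

On the side $a=4\Lambda$, we have $p_1+p_2\le2\gamma^2$, so $\varphi<0$. On the side $a=-4\Lambda$, we have $p_3\le\gamma^4$, so $\varphi=-nf_3>0$. For $b\ge\Lambda$, the right side of (15) is negative, so by (17) the variable $b$ cannot rise from $\Lambda$ to $2\Lambda$. The trajectory therefore stays in the box.

For $0<b\le\lambda/3$, the right side of (15) is at least a positive constant depending on $\gamma$. Since $I$ is bounded above in the box, $b$ reaches $\lambda/3$. By (17), it cannot later fall to $\lambda/4$. Thus $b\ge\lambda/4$ at all large times.

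**Step 3: the noise classes take over.** Suppose $b\ge\lambda/4$ and $a-b\le\log(1/\varepsilon)$. Then $\mu$ is bounded below independently of $\gamma$, and (16) gives $d_3=S\mu(1+o(1))\to\infty$. Since $1\pm\mu\ge np_3$, it also gives $d_1,d_2\ge Snp_3$. Using $p_1+p_2\ge\mu$,

$$\varphi=n\omega_3(p_1+p_2)-np_3(\omega_1+\omega_2)\ge\frac\tau S\big(n\eta_3-\eta_1-\eta_2-o(1)\big)\ge\kappa\sqrt{\gamma/\Lambda},$$

for a constant $\kappa>0$. Meanwhile $|\dot b|\le6\gamma\Lambda$, which is of smaller order. So $a-b$ increases at a rate bounded away from zero whenever it is at most $\log(1/\varepsilon)$.

Hence $a-b\ge\log(1/\varepsilon)$ at all large times. This gives $p_2\le p_1\le\varepsilon p_k$ at $x_+$ for every $k\ge3$. The statement for $x_-$ follows by symmetry. ∎
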